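# Controlled Filter Stability and Near Optimality of Finite Memory Q-Learning for Almost Every Observation Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for finite memory Q-learning in POMDPs that are uniform over time, priors and past policies rest on controlled filter stability. The standard sufficient conditions ask that the dynamics mix under every action, or that the observation channel be injective on beliefs. In this paper, we show that neither is needed for a typical channel. We fix an arbitrary transition kernel with finitely many actions, on a finite state space or, more generally, with transition probabilities that are totally bounded in total variation. We prove that for almost every channel, even one with two output symbols, the filter forgets its prior exponentially fast, simultaneously under all policies. Consequently, when exploration is ergodic and its invariant measure dominates the kernel up to a constant, the loss of finite memory Q-learning is exponentially small in the window length. Examples show that the stability theorem fails for a continuum of actions and for kernels that are only weakly continuous.

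## 1. Introduction

A common way to learn in a partially observed Markov decision process (POMDP) is to run Q-learning on a window of the last $N$ observations and actions. Kara and Yüksel [12] proved that these iterations converge. They bounded the loss of the learned policy by the expected distance between two filters with different priors, maximized over all policies. This leaves the question of how restrictive it is to assume that the distance tends to zero. We show that, whatever the dynamics in a broad class, the assumption holds with an exponential rate for almost every sensor.

**On conditions on the dynamics.** The exponential bounds in [12] use the condition $(1-\tilde\delta(\mathcal T))(2-\delta(O))<1$ on Dobrushin coefficients, due to McDonald and Yüksel [13]. Demirci, Kara and Yüksel [4] give refinements in the Wasserstein and Hilbert metrics. The recent learning guarantees of [10] also build on filter stability. Such mixing conditions exclude, for instance, any system in which one action leaves two disjoint regions invariant.

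**On conditions on the channel.** Stability can instead come from informative measurements [14]. Golowich, Moitra and Rohatgi [6] obtain exponential forgetting for arbitrary finite dynamics when the channel is injective on beliefs. This requires at least as many observations as states. For control-free models, van Handel related stability to observability and detectability [19], and proved it for ergodic signals with nondegenerate observations [20]. Ergodicity alone is insufficient [11].

**On generic observability.** For deterministic systems, a generic scalar output determines the state [1, 18, 16]. With continuous inputs, one needs more outputs than inputs [5]. Generic identifiability is also known for finite hidden Markov models [2], but there the transition matrix is generic as well. A generic transition matrix is positive, so its filter is stable for classical reasons.

Here the dynamics are fixed and may be arbitrarily degenerate. The main difficulty is that the policy is chosen *after* the channel. There are uncountably many policies, so excluding a null set of channels for each one is not enough. To our knowledge, the result below is new even for finite state spaces.

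**Contributions.**

(i) Theorem 2.1 establishes exponential controlled filter stability for almost every channel, and on an open dense set of channels. It assumes no mixing and no rank condition, and it allows continuous state spaces.

(ii) Sections 3 and 4 prove the theorem through a zero–one law. If a certain type of instability occurs on a set of positive measure, then a single policy produces it on a whole interval of channels. We propagate this to nearly uninformative channels, where it is impossible.

(iii) Corollary 5.2 gives exponential near optimality of the algorithm of [12] for almost every channel. Section 6 shows why the hypotheses of Theorem 2.1 are needed.

Several tools are borrowed. Lemmas 3.1 and 3.2 adapt the submultiplicativity argument for exterior products in [3] and the detectability idea of [19]. Analytic dependence through contraction is used in [15, 7]. Sublevel estimates are used to exclude parameters in [8]. Our notion of "almost every" follows prevalence [9].

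## 2. The Partially Observed Model and the Main Result

Let $\mathbb X$ be a standard Borel space, and let $\mathbb U$ and $\mathbb Y$ be finite, with $|\mathbb Y|\ge2$. The system evolves by
$$X_0\sim\mu,\qquad Y_t\sim O(\cdot|X_t),\qquad U_t=\gamma(Y_0,\dots,Y_t),\qquad X_{t+1}\sim\mathcal T(\cdot|X_t,U_t).$$
The set $\Gamma$ of policies is compact and metrizable in the product topology. Our bounds extend to randomized policies by conditioning on the randomization.

Let $\pi_n^\mu$ be the filter, that is, the conditional law of $X_n$ given $Y_{[0,n]},U_{[0,n-1]}$, computed from the prior $\mu$. Measures carry the total variation norm, so mutually singular probability measures are at distance $2$. Functions and channels carry the supremum norm. A channel is *positive* if $\inf_{x,y}O(y|x)>0$. The uninformative channel is $\bar O(y|x)=1/|\mathbb Y|$.

**Assumption 2.1.** The set $\{\mathcal T(\cdot|x,u):x\in\mathbb X,u\in\mathbb U\}$ is totally bounded in total variation.

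This holds for every kernel on a finite state space. It also holds if $\mathbb X$ is compact and $\mathcal T$ is continuous in total variation, as in [12, Assumption 2.2].

**Definition 2.1.** A channel is *stabilizing* for $\mathcal T$ if there are $A<\infty$ and $\rho<1$ such that
$$E^{\mu,\gamma}\big[\|\pi_n^\mu-\pi_n^\nu\|\big]\le A\sqrt R\,\rho^n \tag{2.1}$$
for all $n$, all $\gamma\in\Gamma$, all $R\geq 1$ and all priors with $\mu\le R\nu$.

**Theorem 2.1.** *Let $\mathcal T$ satisfy Assumption 2.1.*

*(i) Let $f_1,f_2,\dots$ be finitely or countably many bounded Borel functions with $\sum_yf_j(y|x)=0$, such that the functions $f_j(y|\cdot)$ separate probability measures on $\mathbb X$. Let $O_0$ be a channel with $O_0-\bar O$ in their closed linear span. Let $\xi_1,\xi_2,\dots$ be independent real random variables with densities. Suppose that*
$$O=O_0+\sum_j\xi_jf_j$$
*almost surely converges uniformly to a positive channel. Then $O$ is almost surely stabilizing.*

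*(ii) If $\mathbb X$ is finite, Lebesgue almost every channel is stabilizing.*

*(iii) The stabilizing channels contain an open dense subset of the set of all channels.*

Any channel can serve as $O_0$, since $O_0-\bar O$ may be included among the $f_j$. Assumption 2.1 is in force through Section 5 and in the appendices.

## 3. Undetectable Pairs and a Reduction to Maximal Separated Families

### 3.1. A sufficient condition for stability

Let $\mathcal K$ be the closed convex hull of the set in Assumption 2.1. It is compact and contains every mixture of the transition probabilities. For a measure $a$, put
$$aM_{y,u}=\int a(dx)\,O(y|x)\,\mathcal T(\cdot|x,u).$$
For a word $w=(y_0,u_0)\cdots(y_{n-1},u_{n-1})$, let $M_w$ be the corresponding product, and let $\mathcal T_w$ be the same product without the factors $O$. For a probability measure $a$, write
$$P_a(w)=(aM_w)(\mathbb X),\qquad a_w=aM_w/P_a(w).$$
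We abbreviate $P_{\delta_x}$ to $P_x$. If $w$ is nonempty, the predictor $a_w$ lies in $\mathcal K$.

Let $W_n(\gamma)$ be the set of words of length $n$ consistent with $\gamma$, and let $W(\gamma)=\bigcup_{n\ge0}W_n(\gamma)$. Each $P_a$ is a probability distribution on $W_n(\gamma)$. Let $\gamma_w$ be the continuation of $\gamma$ after $w$. For a positive channel, the *successors* of a tuple $(\gamma,a,b,\dots)$ are the tuples $(\gamma_w,a_w,b_w,\dots)$ with $w\in W(\gamma)$. A set is *invariant* if it contains the successors of its elements.

**Definition 3.1.** Under a policy $\gamma$, two probability measures $a,b$ are

- *separated* if $a\mathcal T_w\perp b\mathcal T_w$ for all $w\in W(\gamma)$;
- *indistinguishable* if $P_a(w)=P_b(w)$ for all $w\in W(\gamma)$;
- an *undetectable pair* if both properties hold.

Both properties are closed in $(O,\gamma,a,b)$. Separation does not involve the channel, and it is preserved when a measure is replaced by one absolutely continuous with respect to it. For a positive channel, $a_w$ and $a\mathcal T_w$ have the same null sets, and both properties pass to successors.

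Define
$$\Delta_n(\gamma,a,b)=\sum_{w\in W_n(\gamma)}\sqrt{P_a(w)P_b(w)\|a_w-b_w\|},\qquad \omega_n(O)=\sup_{\gamma,a,b}\Delta_n(\gamma,a,b).$$
The supremum is over all policies and probability measures, and terms with a vanishing probability are zero.

**Lemma 3.1.** *The set $\mathcal S$ of channels with $\omega_n(O)<1/\sqrt2$ for some $n$ is open, and its elements are stabilizing.*

**Lemma 3.2.** *Let $O$ be positive and let $\mathcal C\subset\Gamma\times\mathcal K^2$ be compact and invariant. Then either $\sup_{\mathcal C}\Delta_n\to0$, or there is $(\gamma,a,b)\in\mathcal C$ with $a\ne b$ such that the normalized measures $(a-b)^+$ and $(a-b)^-$ form an undetectable pair under $\gamma$.*

The proofs are in Appendix A.

### 3.2. Maximal separated families

Fix $r\ge2$ and $\ell\ge1$. Say that two measures are separated *to depth $\ell$* if the singularity in Definition 3.1 holds for words of length at most $\ell$.

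Let $\Gamma_{r,\ell}$ be the set of policies $\gamma$ such that, under each $\gamma_w$ with $w\in W(\gamma)$, no $r+1$ elements of $\mathcal K$ are pairwise separated to depth $\ell$. Each of these conditions involves finitely many values of $\gamma$. Thus $\Gamma_{r,\ell}$ is compact and invariant. Put
$$\mathcal F_{r,\ell}=\{(\gamma,m_1,\dots,m_r)\in\Gamma_{r,\ell}\times\mathcal K^r:\ \text{the }m_i\text{ are pairwise separated under }\gamma\}.$$
This compact set does not depend on the channel, and it is invariant for every positive channel.

Let $\mathcal B_{r,\ell}$ be the set of positive channels for which some $(\gamma,m)\in\mathcal F_{r,\ell}$ has $m_1,m_2$ indistinguishable. We call such a tuple a *witness*. By compactness, $\mathcal B_{r,\ell}$ is relatively closed among positive channels.

**Proposition 3.3.** *Every positive channel outside $\mathcal S$ belongs to some $\mathcal B_{r,\ell}$.*

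*Proof.* Conditioning on the first letter and using the Cauchy–Schwarz inequality gives $\omega_{n+1}\le\sup_{\Gamma\times\mathcal K^2}\Delta_n$. So Lemma 3.2 yields an undetectable pair. After one step, this pair lies in $\mathcal K$.

Let $\Gamma'_r$ be the set of policies that admit both an undetectable pair in $\mathcal K$ and $r$ pairwise separated elements of $\mathcal K$. It is compact and invariant. It is nonempty for $r=2$, and empty for large $r$ because $\mathcal K$ is totally bounded. Take the largest $r$ for which it is nonempty.

As $\ell$ grows, the compact subsets of $\Gamma'_r\times\mathcal K^{r+1}$ defined by pairwise separation to depth $\ell$ decrease to the empty set. Hence $\Gamma'_r\subset\Gamma_{r,\ell}$ for some $\ell$.

Let $\mathcal G$ be the set of tuples $(\gamma,m,a,b)$ with $(\gamma,m)\in\mathcal F_{r,\ell}$ and $a,b\in\mathcal K$ an undetectable pair under $\gamma$. It is nonempty, compact and invariant. Let $\lambda$ be the largest number such that $\lambda m_1\le a$ for some element of $\mathcal G$.

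We claim that $\lambda>0$. The $r+1$ measures $a,m_1,\dots,m_r$ cannot be pairwise separated. After passing to a successor and renumbering, we may therefore assume $a\wedge m_1\neq0$. Replace $m_1$ by the normalization of $a\wedge m_1$, and take one more step to return to $\mathcal K$. The resulting element of $\mathcal G$ has $m_1$ bounded by a multiple of $a$, which proves the claim.

For an element attaining $\lambda$ and any $w\in W_n(\gamma)$,
$$\lambda\frac{P_{m_1}(w)}{P_a(w)}(m_1)_w\le a_w .$$
Maximality gives $P_{m_1}(w)\le P_a(w)$. Both sides sum to one, so they are equal. Thus $m_1$ is indistinguishable from $a$, and hence from $b$. It is also separated from $b$, since $m_1\ll a$.

The subset of $\mathcal G$ on which $a=m_1$ is therefore nonempty, compact and invariant. On this subset $b$ is separated from $m_1$, so it fails to be separated from some $m_i$ with $i\ge2$. Repeat the argument on this subset with the inequality $\lambda m_2\le b$. We obtain an element in which $m_2$ is indistinguishable from $b$, and hence from $m_1$. This is a witness. ∎

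## 4. A Zero–One Law in the Channel and Proof of the Main Result

In Sections 4.1 and 4.2 we fix $r,\ell$ and drop them from $\mathcal F$ and $\mathcal B$. We write $|E|$ for Lebesgue outer measure.

### 4.1. Three lemmas

The first lemma handles the dependence of the policy on the channel. Counting initial blocks would give only the bound $|E|\,|\Sigma|^{-k}$, which is too weak. Allowing the block to occur anywhere makes the loss subexponential.

**Lemma 4.1.** *Let $E\subset\mathbb R$ be bounded with $|E|>0$. To each $\theta\in E$ assign an infinite sequence $s(\theta)$ over a finite alphabet $\Sigma$. For every $\epsilon>0$ there are arbitrarily large $k$ and blocks $z\in\Sigma^k$ such that*
$$\big|\{\theta\in E:z\text{ occurs in }s(\theta)\}\big|\ge e^{-\epsilon k}.$$

*Proof.* Let $N_k(\theta)$ be the number of distinct blocks of length $k$ in $s(\theta)$, and put $\chi(\theta)=\inf_kk^{-1}\log N_k(\theta)$. For each $\theta$, choose $j$ with $\log N_j(\theta)\le j(\chi(\theta)+\epsilon/2)$. By countable subadditivity, there is $E'\subset E$ with $|E'|>0$ on which both $j$ and the set $L$ of blocks of length $j$ are constant.

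Let $k=qj$. For $\theta\in E'$, every block of length $k$ in $s(\theta)$ belongs to $L^q$. The number of these blocks is at least
$$e^{k\chi(\theta)}\ge(\#L)^qe^{-\epsilon k/2}.$$
Let $\hat E_z$ be a measurable hull of the set of parameters whose sequence contains $z$. Then $\sum_{z\in L^q}1_{\hat E_z}\ge(\#L)^qe^{-\epsilon k/2}$ on a measurable set containing $E'$. Integration gives a block $z$ with $|\hat E_z|\ge|E'|e^{-\epsilon k/2}$. Now take $q$ large. ∎

**Lemma 4.2.** *Let $\phi_j$ be uniformly bounded holomorphic functions on a connected complex neighborhood of a compact interval $I$. Suppose that $|\phi_j|\le2^{1-k_j}$ on $E_j\subset I$, where $k_j\to\infty$ and $|E_j|\ge e^{-o(k_j)}$. Then $\phi_j\to0$ on $I$.*

*Proof.* Otherwise, by Montel's theorem, a subsequence converges locally uniformly to some $\phi\not\equiv0$. Choose a closed rectangle around $I$, inside the neighborhood, whose boundary contains no zero of $\phi$. For large $j$, the function $\phi_j$ has the same number $D$ of zeros in the rectangle as $\phi$.

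Let $q_j$ be the monic polynomial with these zeros. On the boundary, $|\phi_j/q_j|\ge c_0>0$ uniformly in large $j$. The minimum modulus principle gives the same bound inside. Thus $|q_j|\le2^{1-k_j}/c_0$ on $E_j$.

This is impossible if $D=0$. If $D\geq 1$, it gives $|E_j|\le2D(2^{1-k_j}/c_0)^{1/D}$, contrary to the hypothesis. ∎

A member of a maximal separated family cannot be split further. The next lemma turns this into the statement that, on such a member, most long products are close to rank one. Put $p_w=\sup_xP_x(w)$.

**Lemma 4.3.** *There is a constant $C\ge1$, depending only on $\mathcal T$ and $|\mathbb Y|$, with the following property. For every positive channel and every $\eta\in(0,1)$, there is $n\geq1$ such that, for all $(\gamma,m)\in\mathcal F$ and $a\in\{m_1,\dots,m_r\}$, the words $w\in W_n(\gamma)$ satisfying*
$$P_a(w)\ge p_w/C,\qquad \|\delta_xM_w-P_x(w)a_w\|\le\eta p_w\quad\text{for }a\text{-almost every }x \tag{4.1}$$
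*have $P_a$-probability at least $3/4$.*

The proof is in Appendix B.

### 4.2. The zero–one law

A *polynomial curve* is a family of channels $O_\theta$, indexed by a compact interval $I$, that is a polynomial in $\theta$ with bounded Borel coefficients.

**Proposition 4.4.** *Let $O^*$ be positive and let $\zeta>0$. There is $\delta\in(0,\inf O^*)$ such that the following holds for every polynomial curve with $\|O_\theta-O^*\|<\delta$ on $I$.*

*If $E=\{\theta\in I:O_\theta\in\mathcal B\}$ has positive measure, then $E=I$. In that case there are also mutually singular $a,b\in\mathcal K$ such that every $O_\theta$ has a witness whose first two measures $a_\theta,b_\theta$ satisfy*
$$\|a_\theta-a\|\le2\zeta,\qquad\|b_\theta-b\|\le2\zeta.$$

*Proof.* We may assume $\zeta\le1/(4C)$. Put $\eta=\zeta/(100C)$, and take $n$ from Lemma 4.3 for $O^*$. Stars denote quantities computed with $O^*$.

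The operators $M_w$ also make sense for complex-valued $O$, acting on complex measures. Choose $\delta<\inf O^*$ with $(1+\delta)^n-1\le\eta(\inf O^*)^n$. Then, for every complex $O$ with $\|O-O^*\|<\delta$, every word $w$ of length $n$ and every probability measure $a$,
$$\|M_w-M_w^*\|\le\eta P_a^*(w)\le\eta p_w^*. \tag{4.2}$$

*Step 1: coding a witness.* Let $\theta\in E$, and let $(\gamma,m)$ be a witness for $O_\theta$. Under $O_\theta$, the measures $m_1$ and $m_2$ induce the same law on $W_n(\gamma)$. For each $i=1,2$, the words satisfying (4.1) for $O^*$ and $m_i$ have probability at least $\frac34(1-\eta)>\frac12$ under this law, by (4.2). Hence some word $w$ satisfies (4.1) for both measures.

The successor along $w$, computed with $O_\theta$, is again a witness. We repeat the construction indefinitely.

Fix a finite $\eta$-net of $\mathcal K$. At each stage, record the word $w$, together with net points within $\eta$ of the first two measures both before and after the stage. This gives a sequence $s(\theta)$ over a finite alphabet that does not depend on $\theta$.

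*Step 2: contraction.* Consider one stage and one of its two measures, say $a$, with successor $a^+$. Let $\nu,\nu^+$ be their recorded net points. By (4.2), $\|a^+-a_w^*\|\le2\eta$, so $\|a_w^*-\nu^+\|\le3\eta$. Put $g(x)=P_x^*(w)/p_w^*\in[0,1]$. By (4.1), $a(g)\ge1/C$, and $a$ is concentrated on
$$G=\{x:\|\delta_xM_w^*/p_w^*-g(x)\nu^+\|\le4\eta\}.$$
The set $G$ depends only on the recorded symbol.

Now let $O$ be any complex function with $\|O-O^*\|<\delta$. For a complex measure $\mu$ concentrated on $G$, define
$$\tau(\mu)=(\mu M_w)(\mathbb X)/p_w^*,\qquad \Lambda\mu=\mu M_w/p_w^*-\tau(\mu)\nu^+ .$$
Since $\|\mu M_w/p_w^*-\mu(g)\nu^+\|\le5\eta\|\mu\|$, these linear maps satisfy
$$|\tau(\mu)-\mu(g)|\le5\eta\|\mu\|,\qquad|\tau(\mu)|\le2\|\mu\|,\qquad\|\Lambda\mu\|\le10\eta\|\mu\|.$$

Suppose also that $\|\mu-\nu\|\le\zeta$. Then $\|\mu\|\le2$ and
$$|\tau(\mu)|\ge1/C-\zeta-11\eta\ge1/(2C).$$
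So the normalized update
$$\Phi(\mu)=\frac{\mu M_w}{(\mu M_w)(\mathbb X)}=\nu^++\frac{\Lambda\mu}{\tau(\mu)}$$
is well defined. For any two such measures $\mu,\mu'$,
$$\|\Phi(\mu)-\nu^+\|\le40C\eta\le\zeta,\qquad
\|\Phi(\mu)-\Phi(\mu')\|\le(20C+160C^2)\eta\|\mu-\mu'\|\le\tfrac12\|\mu-\mu'\|. \tag{4.3}$$
If $\mu\ll a$, then $\Phi(\mu)\ll a^+$, so $\Phi(\mu)$ is concentrated on the set $G$ of the next stage. Thus (4.3) can be iterated. Since $G$ depends only on the symbol, this remains true when $\mu$ and $\mu'$ come from two different witnesses with the same block of symbols.

*Step 3: a block shared by many parameters.* For each $j\ge1$, apply Lemma 4.1 with $\epsilon=1/j$. For each parameter whose sequence contains the resulting block, fix one occurrence. Sort these parameters by the first $j$ time steps of the policy reached at the end of that occurrence. The number of classes is bounded independently of the block length.

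We obtain $k_j\ge j$ and $E_j\subset E$ with $|E_j|\ge e^{-2k_j/j}$. All parameters in $E_j$ share a block of length $k_j$ and the next $j$ time steps of the policy.

Choose a representative $\theta_j\in E_j$, and let $(\gamma^j,m^j)$ be its witness at the end of the occurrence. Take the first two measures of its witness at the *start* of the occurrence. Update them along the words of the block, using the channel $O_\theta$, and call the results $a_j(\theta)$ and $b_j(\theta)$.

Fix a connected complex neighborhood of $I$ on which $\|O_\theta-O^*\|<\delta$. There the functions $a_j,b_j$ are ratios of polynomials, and their denominators do not vanish by Step 2. So they are holomorphic. By (4.3), their norms are at most $2$, and
$$\|a_j(\theta)-m_1^j\|\le2\zeta,\qquad\|b_j(\theta)-m_2^j\|\le2\zeta. \tag{4.4}$$
For $\theta\in E_j$, (4.3) also shows that $a_j(\theta),b_j(\theta)$ are within $2^{-k_j}$ of the first two measures of $\theta$'s own witness at the end of its occurrence.

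*Step 4: passage to the limit.* Pass to a subsequence along which $(\gamma^j,m^j)\to(\gamma,m)\in\mathcal F$. Fix $v\in W(\gamma)$ and put
$$\phi_j(\theta)=\big((a_j(\theta)-b_j(\theta))M_v\big)(\mathbb X),$$
where $M_v$ is computed with $O_\theta$. These functions are holomorphic and uniformly bounded.

For large $j$, the word $v$ is consistent with the policy reached by every parameter in $E_j$. Indistinguishability and Step 3 then give $|\phi_j|\le2^{1-k_j}$ on $E_j$. By Lemma 4.2, $\phi_j\to0$ on all of $I$.

Fix $\theta\in I$. The measures $a_j(\theta),b_j(\theta)$ lie in $\mathcal K$ and have the same null sets as $m_1^j,m_2^j$, respectively. Hence
$$(\gamma^j,a_j(\theta),b_j(\theta),m_3^j,\dots,m_r^j)\in\mathcal F .$$
Take a limit point $(\gamma,a_\theta,b_\theta,m_3,\dots,m_r)\in\mathcal F$. Since $\phi_j(\theta)\to0$ for every $v\in W(\gamma)$, it is a witness for $O_\theta$. The last assertion follows from (4.4), with $a=m_1$ and $b=m_2$. ∎

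**Corollary 4.5.** *If a segment of positive channels is not contained in $\mathcal B$, it meets $\mathcal B$ in a set of length zero.*

*Proof.* By Proposition 4.4, each point of the segment has a relative neighborhood that either lies in $\mathcal B$ or meets it in a null set. The points of the two kinds form disjoint relatively open sets. By connectedness, all points are of the second kind. ∎

### 4.3. Proof of Theorem 2.1

We show that $O\in\mathcal S$ almost surely. By Proposition 3.3, it suffices to prove $\Pr(O\in\mathcal B)=0$ for each nonempty $\mathcal B=\mathcal B_{r,\ell}$.

We first find channels outside $\mathcal B$ near $\bar O$. The mutually singular pairs in $\mathcal K^2$ form a compact set, and each such pair is distinguished by some $f_j(y|\cdot)$. So there are $d<\infty$ and $\kappa>0$ such that $F_\theta=\sum_{j\le d}\theta^jf_j$ satisfies
$$\max_{\theta\in[0,1],\,y}\big|(a-b)(F_\theta(y|\cdot))\big|\ge\kappa\qquad\text{whenever }a,b\in\mathcal K,\ a\perp b. \tag{4.5}$$

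Let $L=\max_{\theta\in[0,1]}\|F_\theta\|$. Take $\delta$ from Proposition 4.4 with $O^*=\bar O$ and $\zeta=\kappa/(16L)$. Put
$$t=\frac{\delta}{2L},\qquad\epsilon_0=\min\Big\{\frac\delta4,\frac{\kappa t}8\Big\}.$$
Let $O'$ be any channel with $\|O'-\bar O\|<\epsilon_0$. The curve $O_\theta=O'+tF_\theta$, $\theta\in[0,1]$, stays within $\delta$ of $\bar O$.

Suppose that this curve lies in $\mathcal B$, and take $a,b,a_\theta,b_\theta$ from Proposition 4.4. Indistinguishability of the first observation gives $(a_\theta-b_\theta)(O_\theta(y|\cdot))=0$. Since $\bar O$ is constant,
$$t\big|(a-b)(F_\theta(y|\cdot))\big|\le2\epsilon_0+4\zeta tL\le\kappa t/2$$
for all $\theta$ and $y$. This contradicts (4.5). Hence $O'+\operatorname{span}(f_1,\dots,f_d)$ contains a positive channel outside $\mathcal B$.

For $D\ge d$, consider the random affine space
$$H_D=O+\operatorname{span}(f_1,\dots,f_D).$$
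It depends only on $(\xi_j)_{j>D}$. Let $\Omega_D$ be the event that $\operatorname{dist}(\bar O,H_D)<\epsilon_0$. Since $O-\bar O$ lies in the closed span of the $f_j$, the union of these events has probability one.

On $\Omega_D$, the space $H_D$ contains a positive channel outside $\mathcal B$. With the later coefficients fixed, the vectors $(\xi_1,\dots,\xi_D)$ that give positive channels form a convex set. Use polar coordinates centered at a vector that gives a positive channel outside $\mathcal B$. By Corollary 4.5, the vectors that give channels in $\mathcal B$ form a null subset of $\mathbb R^D$.

Independence and the existence of densities now give $\Pr(\{O\in\mathcal B\}\cap\Omega_D)=0$. Taking the union over $D$ proves (i).

For (ii), let the $f_j$ be a basis of the functions with $\sum_yf(y|x)=0$. Apply (i) to the uniform distributions on countably many boxes that cover the positive channels. The remaining channels form a null set.

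For (iii), approximate a given channel by a positive channel $O_0$. Choose a countable separating family containing $O_0-\bar O$, and take the $\xi_j$ uniform on sufficiently small intervals around zero. This shows that $\mathcal S$ is dense. It is open by Lemma 3.1. ∎

## 5. Near Optimality of Finite Memory Q-Learning for Almost Every Channel

Let $c$ be a bounded Borel cost function and let $\beta\in(0,1)$. Put $I_t=(Y_{[t-N,t]},U_{[t-N,t-1]})$. The algorithm of [12] updates the visited entry of its table by
$$Q_{t+1}(I_t,U_t)=(1-\alpha_t)Q_t(I_t,U_t)+\alpha_t\Big(c(X_t,U_t)+\beta\min_vQ_t(I_{t+1},v)\Big).$$

**Assumption 5.1.**

(i) During learning, the actions are i.i.d. with full support, and [12, Assumption 4.1] holds. In particular, $1/\alpha_t$ is one plus the number of visits to $(I_t,U_t)$, every window–action pair is visited infinitely often, and the hidden chain is positive Harris recurrent, with invariant law $\pi^*$.

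(ii) There is $R<\infty$ with $\mathcal T(\cdot|x,u)\le R\pi^*$ for all $x,u$.

For a positive channel, the visitation condition is automatic. For a finite state space, (ii) holds whenever the hidden chain is irreducible under exploration.

Let $\psi_I$ be the filter computed from the prior $\pi^*$ and the window $I$. Let $I^{u,y}$ be the window obtained from $I$ after action $u$ and observation $y$.

**Theorem 5.1** ([12, Theorem 4.1(i)]). *Under Assumption 5.1(i), $Q_t$ converges almost surely to the solution of*
$$Q^*(I,u)=\int\Big[c(x,u)+\beta\int\sum_yO(y|x')V(I^{u,y})\,\mathcal T(dx'|x,u)\Big]\psi_I(dx), \tag{5.1}$$
*where $V(I)=\min_uQ^*(I,u)$.*

Let $\gamma^N(I)$ minimize $Q^*(I,\cdot)$. For a policy $\gamma$ and a prior $\mu$, write
$$J_t(\mu,\gamma)=E^{\mu,\gamma}\sum_{s\ge t}\beta^{s-t}c(X_s,U_s).$$

**Corollary 5.2.** *Let Assumptions 2.1 and 5.1 hold. For almost every channel, in the sense of Theorem 2.1(i) or (ii), there are $A<\infty$ and $\rho<1$, depending only on $(\mathcal T,O)$, with the following property.*

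*Let $\mu$ be any prior, $\gamma$ any policy, and $t>N$. Let $\hat\gamma$ follow $\gamma$ before time $t$ and $\gamma^N$ from time $t$ on. Then*
$$J_t(\mu,\hat\gamma)\le J_t(\mu,\gamma)+\frac{2A\sqrt R\,\|c\|_\infty}{(1-\beta)^2}\,\rho^N .$$

Thus, at any time and after any past behavior, the learned policy is near optimal in expectation against controllers that know the model, the prior and the whole history.

*Proof.* We follow the comparison argument of [12]. By Theorem 2.1, we may assume that (2.1) holds. For $s>N$, the predictor of $X_{s-N}$ is a mixture of transition probabilities, so it is at most $R\pi^*$. Conditioning on the history before time $s-N$ gives, under every policy,
$$E\|\pi_s^\mu-\psi_{I_s}\|\le A\sqrt R\,\rho^N .$$

The bracket in (5.1) is bounded by $\|c\|_\infty/(1-\beta)$. Therefore
$$\Big|E\big[c(X_s,U_s)+\beta V(I_{s+1})-Q^*(I_s,U_s)\big]\Big|\le e:=\frac{A\sqrt R\,\|c\|_\infty\rho^N}{1-\beta}.$$
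Also $Q^*(I_s,U_s)\ge V(I_s)$, with equality under $\gamma^N$. Multiply by $\beta^{s-t}$ and sum over $s\ge t$. This gives
$$J_t(\mu,\gamma)\ge EV(I_t)-\frac e{1-\beta},\qquad J_t(\mu,\hat\gamma)\le EV(I_t)+\frac e{1-\beta}.$$
The law of $I_t$ is the same under both policies, and the result follows. ∎

## 6. Examples

**First example: one bit per step.** Let $\mathbb X$ be a torus, and let $X_{t+1}=F(X_t,U_t)+Z_t$. Here $F$ is any Borel map, and the $Z_t$ are i.i.d. with a density. The translates of that density form a compact subset of $L^1$, so Assumption 2.1 holds.

Suppose that the noise has small support and that some action leaves two disjoint regions invariant. Then the Dobrushin coefficient of that action is zero over any number of steps. Moreover, no channel with finitely many outputs is injective on beliefs. Nevertheless, almost every binary channel is stabilizing.

**Second example: exceptions cannot be avoided.** Let $|\mathbb X|>|\mathbb Y|$ and fix any channel. Some $|\mathbb Y|+1$ of its rows are linearly dependent. The positive and negative parts of a dependence give mutually singular, finitely supported probability measures $a,b$ with the same observation law.

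Let one action resample the state from $a$ on the support of $a$, and from $b$ elsewhere. Under this action, the filters started from $a$ and $(a+b)/2$ remain at distance $1$. So every channel with fewer outputs than states is exceptional for some kernel.

**Third example: a continuum of actions.** Let $\mathbb X=\{1,2,3\}$ and $\mathbb U=\{1,2,3\}\times[0,1]$. The action $(i,s)$ fixes state $i$. It sends each of the other two states $j<k$ to the distribution $s\delta_j+(1-s)\delta_k$.

For any binary channel, choose $i$ so that $O(1|i)$ is the median of the three values. For a suitable $s$, the measures $\delta_i$ and $s\delta_j+(1-s)\delta_k$ have the same observation law. As in the second example, the filter is unstable. Thus no binary channel is stabilizing, and Theorem 2.1 does not extend to compact action spaces.

**Fourth example: weak continuity.** Let $\mathbb X=[0,1]^2$ and $\mathcal T(\cdot|x,u)=\delta_x$. Every continuous binary channel takes the same value at two distinct points $x,x'$. The filters started from $\delta_x$ and $(\delta_x+\delta_{x'})/2$ never merge. Hence Assumption 2.1 cannot be replaced by weak continuity on a compact space.

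## 7. Concluding Remarks and a Discussion

For any kernel satisfying Assumption 2.1, failure of controlled filter stability requires an exceptional channel, and an arbitrarily small random perturbation of the channel removes it. The exponential guarantee of [12] therefore holds for almost every sensor, with no Dobrushin or rank condition.

The proof uses compactness and gives no estimate of $A$ or $\rho$. For finite models, it would be valuable to know whether the forgetting time is, with high probability, polynomial in the size of the model and the inverse size of the perturbation. The third example raises a second question. In analogy with [5], do $d+2$ output symbols suffice when the actions form a smooth $d$-dimensional family? We leave both questions open.

## Appendix A. Proofs of Lemmas 3.1 and 3.2

**Proof of Lemma 3.1.** Put $[a,b]=b(\mathbb X)a-a(\mathbb X)b$. This bracket is bilinear and antisymmetric, and
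$$\Delta_n(\gamma,a,b)=\sum_{w\in W_n(\gamma)}\|[aM_w,bM_w]\|^{1/2}.$$
In particular, $\omega_n$ is continuous in $O$, so $\mathcal S$ is open.

Write $a-b=\epsilon(a'-b')$, where $a',b'$ are probability measures and $\epsilon=\|a-b\|/2$. Then
$$[aM_w,bM_w]=\epsilon[a'M_w,bM_w]-\epsilon[b'M_w,bM_w].$$
It follows that $\Delta_k(\gamma,a,b)\le\sqrt{2\|a-b\|}\,\omega_k$. Applying this after $n$ steps gives
$$\sqrt2\,\omega_{n+k}\le(\sqrt2\,\omega_n)(\sqrt2\,\omega_k).$$
Also $\omega_k\le\sqrt2$, by the Cauchy–Schwarz inequality. Thus $\omega_n$ decays exponentially for every channel in $\mathcal S$.

If $\mu\le R\nu$, then $P_\mu\le\sqrt{RP_\mu P_\nu}$. Hence
$$\sum_{w\in W_n(\gamma)}P_\mu(w)\|\mu_w-\nu_w\|\le\sqrt{2R}\,\omega_n .$$

For nonzero positive measures $p,q$, we have $p(\mathbb X)\|p/p(\mathbb X)-q/q(\mathbb X)\|\le2\|p-q\|$. Apply this to $O(y|\cdot)\mu_w$ and $O(y|\cdot)\nu_w$, and sum over $y$. The last Bayes update therefore at most doubles the expected distance. So the left side of (2.1) is at most $\sqrt{8R}\,\omega_n$. ∎

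**Proof of Lemma 3.2.** For positive measures, put
$$H(a,b)=\sqrt{a(\mathbb X)b(\mathbb X)}-\int\sqrt{da\,db},\qquad h_n(\gamma,a,b)=\sum_{w\in W_n(\gamma)}H(aM_w,bM_w).$$
Splitting according to an observation preserves the sum of the integrals. By the Cauchy–Schwarz inequality, it does not increase the sum of the first terms. A Markov kernel preserves masses and does not decrease the integral.

So the continuous functions $h_n$ decrease to an upper semicontinuous function $h\geq0$. By homogeneity,
$$h(\gamma,a,b)=\sum_{w\in W_n(\gamma)}\sqrt{P_a(w)P_b(w)}\;h(\gamma_w,a_w,b_w). \tag{A.1}$$

For probability measures, $\|a-b\|^2\le8H(a,b)$. Hölder's inequality then gives $\Delta_n\le(8h_n)^{1/4}$. If $h=0$ on $\mathcal C$, Dini's theorem yields the first alternative.

Otherwise, $h$ has a positive maximum on $\mathcal C$, attained on a compact set. At a maximizer, (A.1) forces $P_a=P_b$ on every $W_n(\gamma)$. It also forces every successor to be a maximizer.

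Choose a maximizer for which $\|a-b\|$ is least. Then $a\ne b$, since $h>0$, and
$$
\begin{aligned}
\|a-b\|&\le\sum_wP_a(w)\|a_w-b_w\|=\sum_w\|(a-b)M_w\|\\
&\le\sum_w\big(\|(a-b)^+M_w\|+\|(a-b)^-M_w\|\big)=\|a-b\|,
\end{aligned}
$$
where the sums run over $W_n(\gamma)$. Equality implies $(a-b)^+M_w\perp(a-b)^-M_w$ for every $w$. These two measures have equal mass, since $P_a(w)=P_b(w)$. This is the second alternative. ∎

## Appendix B. Proof of Lemma 4.3

We first bound the sum of maximal likelihoods, known as the Shtarkov sum [17]. Put
$$S_n=\max_\gamma\sum_{w\in W_n(\gamma)}\sup_{a\in\mathcal K}P_a(w).$$
If $w=(y,u)w'$, then $p_w\le\sup_{a\in\mathcal K}P_a(w')$. Also $P_a(w)\le P_\nu(w)+\|a-\nu\|p_w$ for any probability measure $\nu$.

Take a $1/(2|\mathbb Y|)$-net of $\mathcal K$, with $J$ points. The two inequalities give $S_n\le J+S_{n-1}/2$. Since $S_0=1$, we get $S_n\le2J$. Hence, for every $n$ and $\gamma$,
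$$\sum_{w\in W_n(\gamma)}p_w\le S:=2J|\mathbb Y|. \tag{B.1}$$
With $C=8S$, the first condition in (4.1) fails with $P_a$-probability at most $1/8$.

For the second condition, we may assume by symmetry that $a=m_1$. Let $\mathcal C$ be the set of triples $(\gamma,a,a')$ such that, for some $m_2,\dots,m_r$, both $(\gamma,a,m_2,\dots,m_r)$ and $(\gamma,a',m_2,\dots,m_r)$ belong to $\mathcal F$. This set is compact and invariant.

The second alternative of Lemma 3.2 cannot hold for $\mathcal C$. If it did, the normalized measures $(a-a')^\pm$ and $m_2,\dots,m_r$ would be pairwise separated. After one step they would be $r+1$ separated elements of $\mathcal K$, contrary to $\gamma\in\Gamma_{r,\ell}$. Therefore
$$\epsilon_n:=\sup_{\mathcal C}\Delta_n\to0 .$$

Fix $(\gamma,m)\in\mathcal F$. Let $e_w$ be the $a$-essential supremum of $\|\delta_xM_w-P_x(w)a_w\|$. Fix a first letter $v=(y,u)\in W_1(\gamma)$, and write $w=vw'$.

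Let $\mathcal K_v$ be the set of elements of $\mathcal K$ that are separated from $(m_2)_v,\dots,(m_r)_v$ under $\gamma_v$. Then $(\gamma_v,a_v,a')\in\mathcal C$ for every $a'\in\mathcal K_v$. Moreover, $\mathcal T(\cdot|x,u)\in\mathcal K_v$ for $a$-almost every $x$. Indeed, a null set of $a\mathcal T_w$ is null for $\delta_x\mathcal T_w$ for $a$-almost every $x$, and there are only countably many words.

For $\sigma>0$, choose a $\sigma$-net $\mathcal N\subset\mathcal K_v$ of $\mathcal K_v$. By total boundedness, its size can be bounded by a number $J(\sigma)$ that depends only on $\mathcal K$ and $\sigma$. Since $\delta_xM_w=O(y|x)\mathcal T(\cdot|x,u)M_{w'}$,
$$e_w\le2\sigma p_{w'}+\sum_{a'\in\mathcal N}P_{a'}(w')\|a'_{w'}-a_w\| .$$

We have $P_a(w)\le P_{a_v}(w')$. The function $q\mapsto\min(p,q)$ is subadditive and at most $\sqrt{pq}$. Summing over $w'$ and $v$, and using (B.1), we get
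$$\sum_{w\in W_n(\gamma)}\min\{P_a(w),e_w\}\le|\mathbb Y|\big(2\sigma S+J(\sigma)\epsilon_{n-1}\big).$$

Choose $\sigma$, and then $n$, so that the right side is at most $\eta/8$. These choices do not depend on $(\gamma,m)$. The words with $e_w>\eta P_a(w)$ then have $P_a$-probability at most $1/8$. Since $P_a(w)\le p_w$, both conditions in (4.1) hold with probability at least $3/4$. ∎
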